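# How Much Does Cycle Consistency Certify in Partial Permutation Synchronization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing methods for partial permutation synchronization (PPS) judge pairwise matches by the inconsistencies of 3-cycles. We ask what these numbers certify. Suppose that all pairs of $n$ images are compared and that every 3-cycle has inconsistency at most $\varepsilon$, in the measure of Li, Shi and Lerman. Must there be a ground truth for which every edge has a small corruption level? For full permutations, level $\varepsilon$ is always attainable. For partial permutations, we prove that the worst-case level is
$$\Theta\big(\log(\varepsilon n)/\log n\big)\qquad\text{for all }\ (\log n)/n\le\varepsilon\le1 .$$
Thus cycles certify every edge exactly when $\varepsilon\le n^{-1+o(1)}$. Moreover, polynomially small inconsistencies are compatible with almost total corruption of the edges that carry the most matches. The upper bound is attained by a new algorithm, MatchPivot, which runs in nearly linear time and needs neither the universe size nor any visibility assumption.

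## 1. Introduction

Multi-image matching assigns to each keypoint of each image a label, which represents a 3D point. Its input consists of keypoint matches between pairs of images. An image sees only part of the scene, so these matches are partial permutations. The task of turning them into labels is called partial permutation synchronization (PPS).

Since the true labels are unknown, the input is commonly assessed by its consistency around cycles. Li, Shi and Lerman [1] introduced two quantities for this purpose. The cycle inconsistency $d_{ijk}$ of three images is computed from the data. The corruption level $s^*_{ij}$ of two images compares the data with the ground truth. Their CEMP-Partial algorithm estimates the second quantity by weighted averages of the first.

If all $d_{ijk}$ vanish on the complete viewing graph, then the matches come from a labeling. If all $d_{ijk}$ are merely small, are the matches close to those of a labeling? For full permutations the answer is immediate: copy the labels of image 1 to all other images, and the corruption level of $ij$ equals $d_{1ij}$.

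Three difficulties arise for partial permutations. First, no image can serve as a common reference. Second, most 3-cycles through an edge may carry no information about a given keypoint. Third, the numbers of keypoints and matches vary widely, while the guarantee should hold for each pair of images relative to its own size.

This work answers the question up to absolute constants and gives an efficient algorithm that attains the answer.

### 1.1. Related Works

Recovery theory for PPS starts from a ground truth and a corruption model. MatchLift [2] is guaranteed under random corruption and random visibility. CEMP-Partial [1] extends cycle-edge message passing [3]. It separates clean edges from adversarial ones when few cycles are corrupted and a verifiability condition holds. Lindsey and Shi [4] show that entropy regularization selects the ground truth among the solutions of semidefinite relaxations for uncorrupted data. Huroyan and Lerman [5] analyze projected power iterations under random corruption, including partial permutations with a common support. These results do not say whether nearly consistent data admit a nearby ground truth.

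For full permutations, such stability questions are well studied. Chapman and Lubotzky [6, Proposition 3.2] use the reference argument above to show that complete complexes are coboundary expanders with permutation coefficients. Becker and Chapman [7] show that approximate actions of amenable groups are uniformly close to actions on slightly larger sets, and that this fails for nonabelian free groups. The instability found here already occurs on the complete viewing graph, and is caused by partiality alone.

PPS is also a clustering problem on keypoints. Goldreich and Ron [8] show that a graph with few induced three-vertex paths is close to a union of cliques. Random pivoting [9] approximately minimizes the number of edits needed to reach such a union. Both results concern the total number of edits, which does not control an individual pair of images. The only general bound for every pair that we know is the elementary bound $6\varepsilon n$ of §A. It is vacuous throughout the range of our main theorem.

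We use several known ideas. Our rounding step is correlated sampling [10, 11], implemented with exponential clocks [12]. Our weight update resembles the Blahut–Arimoto iteration [13], with a small exponent inserted. Our lower bounds are inspired by the local–global tradeoffs for metrics of Charikar, Makarychev and Makarychev [14]. In particular, sparse graphs of large girth and random edge deletion come from that work. The new ingredients are the self-consistent choice of the sampling weights and a construction that spreads the inconsistencies evenly over all triples of images.

### 1.2. Contributions of This Work

- We determine the corruption level that cycle inconsistency $\varepsilon$ certifies. It has order $\log(\varepsilon n)/\log n$ for all $\varepsilon\ge(\log n)/n$.
- We propose MatchPivot, which attains this order on all edges simultaneously in nearly linear time.
- We construct data on which all estimates of CEMP-Partial are polynomially small, although every ground truth has an almost totally corrupted edge.

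## 2. Partial Permutation Synchronization

There are $n\ge3$ images. Image $i\in[n]$ has a set $I_i$ of $m_i\ge1$ keypoints, and $M=\sum_i m_i$. For all $i\ne j$ we observe an $m_i\times m_j$ partial permutation $X_{ij}=X_{ji}^\top$, which may be zero. The *keypoint graph* joins $a\in I_i$ and $b\in I_j$ when $X_{ij}(a,b)=1$, and its edges are called *matches*. Logarithms are natural unless a base is shown.

Following [1], let $n_i=\mathrm{nnz}(X_{ki}X_{ij})$, where nnz counts nonzero entries, and define $n_j,n_k$ analogously. Let $n_\Delta=\mathrm{Tr}(X_{ij}X_{jk}X_{ki})$. The cycle inconsistency is
$$d_{ijk}=1-\frac{3n_\Delta}{n_i+n_j+n_k}.$$
We set $d_{ijk}=0$ if the denominator vanishes. This case does not occur in our lower bounds.

A *labeling* is a function $h$ on the keypoints that is injective on each $I_i$. It encodes absolute partial permutations, for a universe of any size. Let $U_{ij}=h(I_i)\cup h(I_j)$. A label in $U_{ij}$ is *good* for $ij$ in two cases:

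- It occurs in both images, and its two keypoints are matched.
- It occurs in only one of the images, and its keypoint has no match in the other.

The corruption level $s_{ij}(h)$ is the fraction of labels in $U_{ij}$ that are not good. It is the quantity $s_{ij}^*$ of [1] when $h$ is the ground truth.

## 3. Proposed Method

### 3.1. Brief Review of Pivoting

Let $B(a)$ consist of the keypoint $a$ and all keypoints matched to it, and let $J(a)$ be the set of images that meet $B(a)$. Each image $k\in J(a)$ contains exactly one element of $B(a)$, denoted by $a_k$.

A pivoting method labels $a$ by an element of $B(a)$, its *pivot*. The sets $B(a)$, $a\in I_i$, are pairwise disjoint, so every choice of pivots is a labeling. Correlated sampling draws the pivot from a distribution $p_a$, in such a way that keypoints with similar distributions usually agree. The standard choice of $p_a$ is uniform. It performs poorly when the neighborhoods of two matched keypoints differ in a constant fraction of their elements, which small inconsistencies do not rule out.

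### 3.2. The MatchPivot Algorithm

MatchPivot lets image $i$ assign a weight $w_{ik}$ to each image $k\in J_i:=\bigcup_{a\in I_i}J(a)$. A keypoint of $I_i$ chooses its pivot in image $k$ with probability proportional to $w_{ik}^\theta$, for a small $\theta$. We require $w_{ik}$ to be, up to a factor of 2, the expected number of keypoints of $I_i$ that choose image $k$.

Few images can have a large weight, so they contribute few inconsistencies. The remaining images are suppressed by the power $\theta$. The self-consistency requirement ensures that the use of different weights by two images costs only $O(\theta)$.

> **Algorithm 1: MatchPivot**
>
> **Input:** the matches $X$ and a parameter $\theta\in(0,1/4]$.
>
> **Steps:**
> 1. For each $i\in[n]$, initialize $w_{ik}=1$ for $k\in J_i$. Compute, for $a\in I_i$ and $k\in J_i$,
> $$Z_a=\sum_{l\in J(a)}w_{il}^\theta,\qquad p_a(k)=\frac{w_{ik}^\theta}{Z_a}\mathbf 1_{\{k\in J(a)\}},\qquad \mu_{ik}=\sum_{a\in I_i}p_a(k).$$
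> Replace all $w_{ik}$ by $\mu_{ik}$ and recompute, until
> $$w_{ik}/2\le\mu_{ik}\le2w_{ik}\quad\text{for all }k\in J_i.\tag{1}$$
> 2. Draw independent standard exponential variables $\xi_c$, one for each keypoint $c$. Set $h(a)=a_k$, where $k\in J(a)$ minimizes $\xi_{a_k}/p_a(k)$.
> 3. In each component of the keypoint graph that is a clique, relabel all keypoints by one member of that component.
>
> **Output:** the resulting labeling $\hat h$.

### 3.3. Time and Space Complexity

If all $\log w_{ik}$ change by at most $\delta$, then every positive $p_a(k)$ changes by a factor of at most $e^{2\theta\delta}$, and so does every $\mu_{ik}$. The update is therefore a contraction of $\log w$ in the maximum norm, with factor $2\theta\le1/2$. The first update gives weights in $[1/n,m_i]$. Hence (1) holds after at most $\lceil\log_2\log_2M\rceil$ updates.

MatchPivot thus uses $O((M+\mathrm{nnz}(X))\log\log M)$ operations on real numbers and $O(M+\mathrm{nnz}(X))$ memory. It never enumerates cycles.

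## 4. Theoretical Guarantees

**Definitions:** Let
$$\Phi(n,\varepsilon)=\sup_X\ \min_h\ \max_{i\ne j}\ s_{ij}(h).$$
The supremum is over all data on $n$ images, with any numbers of keypoints, that satisfy $d_{ijk}\le\varepsilon$ for all distinct $i,j,k$. The minimum is over all labelings. For full permutations, the analogous quantity is at most $\varepsilon$.

**Formulation of the Main Theorems:**

**Theorem 1.** *There is an absolute constant $n_0$ such that for all $n\ge n_0$ and $(\log n)/n\le\varepsilon\le1$,*
$$10^{-4}\,\frac{\log(\varepsilon n)}{\log n}\ \le\ \Phi(n,\varepsilon)\ \le\ 3000\,\frac{\log(\varepsilon n)}{\log n}.$$
*The lower bound holds already for data with $n^{O(1)}$ keypoints.*

The upper bound follows from the next guarantee. Its first part assumes nothing about cycles that avoid the edge in question.

**Theorem 2.** *Let $\theta\in(0,1/4]$ and $\varepsilon\in(0,1]$ satisfy $n\varepsilon^{1+\theta}\le\theta^2$, and let $\hat h$ be the output of MatchPivot.*

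*(a) If an edge $ij$ satisfies $d_{ijk}\le\varepsilon$ for all $k\ne i,j$, then $\mathbb E\,s_{ij}(\hat h)\le152\,\theta$.*

*(b) If all cycles satisfy $d_{ijk}\le\varepsilon$, then $\max_{i\ne j}s_{ij}(\hat h)\le360\,\theta$ with probability at least $1-1/n$.*

For larger $\varepsilon$, the corruption level can approach its maximal value.

**Theorem 3.** *For every integer $D\ge6$ and all sufficiently large $n$,*
$$\Phi\big(n,\,n^{-1/(5D\log D)}\big)\ge1-5/D .$$
*In particular, $\Phi(n,\varepsilon)\to1$ as $n\to\infty$ for every fixed $\varepsilon>0$.*

We note three consequences.

First, $\Phi$ is nondecreasing in $\varepsilon$. Theorem 1 therefore implies that $\Phi(n,\varepsilon_n)\to0$ if and only if $\varepsilon_n\le n^{-1+o(1)}$.

Second, every estimate of CEMP-Partial is a convex combination of the $d_{ijk}$. On the data of Theorem 3, all its estimates are polynomially small for every choice of its parameters, while every ground truth has an edge with $s_{ij}^*\ge1-5/D$. This does not contradict the theorem of [1], which makes additional assumptions on the ground truth.

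Third, even large subcollections do not reveal the obstruction. Fix $\delta\in(0,1/2)$ and take the data of Theorem 1 with $\varepsilon=n^{-1+\delta}$. By §A, any $n^{1-2\delta}$ of the images have a labeling with all corruption levels at most $6n^{-\delta}$. The whole collection requires level $10^{-4}\delta$.

## 5. Conclusion

We determined what the cycle inconsistencies of partial permutations certify about individual edges, and attained the optimal order with a nearly linear-time algorithm. Inconsistency $o(1)$ suffices for full permutations, whereas partial permutations require $n^{-1+o(1)}$.

The results have some limitations. The constants are not optimized, and we have not tested MatchPivot numerically. Our lower bounds force corruption only on a sparse graph of strongly overlapping image pairs, so they do not concern the average over all pairs. Finally, for $\varepsilon<(\log n)/n$ we obtain $\Phi=O(\min\{\varepsilon n,\ \log\log n/\log n\})$, and we leave the exact order in that range open.

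# Supplemental Material

## A. Clarifications

**Open wedges.** An *open wedge*, called a bad tuple in [1], is a set of three keypoints that spans exactly two matches. Its keypoints lie in three distinct images. The number of open wedges on images $i,j,k$ is
$$N_{ijk}=n_i+n_j+n_k-3n_\Delta=d_{ijk}\,(n_i+n_j+n_k).$$
Each of $n_i,n_j,n_k$ counts pairwise disjoint triples with one keypoint in each image. Therefore
$$3n_\Delta\,d_{ijk}\ \le\ N_{ijk}\ \le\ 3d_{ijk}\min\{m_i,m_j,m_k\}.\tag{2}$$

**Cut matches and added pairs.** Given a labeling, a match is *cut* if its keypoints have different labels. A pair of unmatched keypoints is *added* if they have the same label. Let $c_{ij}$ and $f_{ij}$ count the cut matches and the added pairs between $I_i$ and $I_j$.

A label that is not good belongs to an added pair or to an endpoint of a cut match. Conversely, the endpoints in $I_i$ of the cut matches have distinct labels, and none of these is good. Since $\max\{m_i,m_j\}\le|U_{ij}|\le m_i+m_j$,
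$$\frac{c_{ij}}{m_i+m_j}\ \le\ s_{ij}(h)\ \le\ \frac{2c_{ij}+f_{ij}}{\max\{m_i,m_j\}}.\tag{3}$$

**The elementary bound.** Use the set $B(a)$ itself as the label of $a$. No pair is added, and every cut match lies in an open wedge. Thus $c_{ij}\le\sum_kN_{ijk}$, and (2) and (3) give $\Phi(n,\varepsilon)\le6\varepsilon n$.

## B. Proof of Theorem 2

We prove two lemmas about the distributions $p_a$ and then analyze the sampling step.

**Terminology:** Fix an edge $ij$ with $d_{ijk}\le\varepsilon$ for all $k\ne i,j$. The quantities $w,Z,p,\mu$ are those at the end of Step 1. We also view $p_a$ as a distribution on keypoints, by $p_a(a_k)=p_a(k)$. Since $\sum_k\mu_{ik}=m_i$, (1) gives
$$\sum_kw_{ik}\le2m_i.\tag{4}$$

For $a\in I_i$ and $k\in J(a)\setminus\{i,j\}$, call $(a,k)$ *exposed* if $a$, $a_k$ and some keypoint of $I_j$ form an open wedge. Let $\beta_{ij}$ be the sum of $p_a(k)$ over the exposed pairs. Define $\beta_{ji}$ by exchanging the roles of $i$ and $j$.

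### B.1. Upper Bound for the Exposed Mass

**Lemma 1.** $\beta_{ij}\le12\,\theta m_i$.

*Proof.* By (2), each $k$ occurs in at most $3\varepsilon m_i$ exposed pairs. Put $W=2m_i$. We cover the exposed pairs by three cases.

**Case I: $w_{ik}\ge\varepsilon W/\theta$.** By (4), there are at most $\theta/\varepsilon$ such images $k$. Their total contribution is at most $3\theta m_i$.

**Case II: $Z_a<\theta W^\theta$.** Every $a\in I_i$ has $i\in J(a)$. Applying (1) with $k=i$, and then (4), gives
$$\sum_{a\in I_i}\frac1{Z_a}=\frac{\mu_{ii}}{w_{ii}^\theta}\le2w_{ii}^{1-\theta}\le2W^{1-\theta}.$$
Hence at most $2\theta W=4\theta m_i$ keypoints fall under this case. Each contributes at most 1 in total.

**Case III: all remaining pairs.** Since $\theta^{-\theta}\le e^{1/e}<3/2$,
$$p_a(k)\le\frac{(\varepsilon/\theta)^\theta}{\theta}\le\frac{3\varepsilon^\theta}{2\theta}.$$
There are at most $3\varepsilon nm_i$ exposed pairs. By the assumption $n\varepsilon^{1+\theta}\le\theta^2$, this case contributes at most $4.5\,\theta m_i$.

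The three contributions sum to less than $12\,\theta m_i$. ∎

### B.2. Upper Bound for the Distance Between Pivot Distributions

Write $\tau_{ab}=\sum_c(p_a(c)-p_b(c))_+$ for the total variation distance, which is symmetric in $a$ and $b$.

**Lemma 2.** *Summing over the matches $ab$ with $a\in I_i$ and $b\in I_j$,*
$$\sum_{ab}\tau_{ab}\le\beta_{ij}+\beta_{ji}+4\theta(m_i+m_j).$$

*Proof.* Consider first a match with $Z_a\ge Z_b$, and let $c=a_k\in B(a)$.

If $c\notin B(b)$, then $c\ne a,b$. Hence $k\ne i,j$ and $\{a,b,c\}$ is an open wedge, so $(a,k)$ is exposed.

If $c\in B(b)$, then $c=b_k$. Using $Z_a\ge Z_b$ and the inequality $x^\theta\le1+\theta x$,
$$p_a(k)\le p_b(k)\Big(\frac{w_{ik}}{w_{jk}}\Big)^\theta\le p_b(k)+\theta\,p_b(k)\frac{w_{ik}}{w_{jk}}.$$

Each keypoint lies in at most one match between $I_i$ and $I_j$. By (1) for image $j$ and (4), the matches with $Z_a\ge Z_b$ therefore contribute at most
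$$\beta_{ij}+\theta\sum_{k\in J_i\cap J_j}\frac{\mu_{jk}}{w_{jk}}\,w_{ik}\ \le\ \beta_{ij}+4\theta m_i .$$
By symmetry, the other matches contribute at most $\beta_{ji}+4\theta m_j$. ∎

### B.3. Conclusion of Theorem 2

Consider the labeling $h$ of Step 2. It satisfies $\Pr(h(a)=c)=p_a(c)$. For $c\in B(a)\cap B(b)$, conditioning on $\xi_c$ and integrating gives
$$\Pr(h(a)=h(b)=c)=\Big(\sum_{c'}\max\Big\{\frac{p_a(c')}{p_a(c)},\frac{p_b(c')}{p_b(c)}\Big\}\Big)^{-1}\ge\frac{\min\{p_a(c),p_b(c)\}}{1+\tau_{ab}}.$$
Summing over $c$ yields $\Pr(h(a)=h(b))\ge(1-\tau_{ab})/(1+\tau_{ab})$. Thus a match $ab$ is cut with probability at most $2\tau_{ab}$.

Let $Y$ count the keypoints $a\in I_i$ such that $h(a)=a_k$ with $(a,k)$ exposed. Then $\mathbb EY=\beta_{ij}$. An added pair forms an open wedge with its common pivot, so $f_{ij}\le Y$.

Put $S=c_{ij}+Y$, evaluated for $h$, and $\bar m=\max\{m_i,m_j\}$. Lemmas 1 and 2 give
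$$\mathbb ES\le32\,\theta(m_i+m_j)+12\,\theta m_i\le76\,\theta\bar m .$$
The label of a keypoint always lies in its own component, so Step 3 creates no cut match and no added pair. By (3), $s_{ij}(\hat h)\le2S/\bar m$. This proves (a).

For (b), we use Finner's inequality [15] in the following form. If $F_l\ge0$ are functions of independent variables, and each variable affects at most three of them, then $\mathbb E\prod_lF_l^{1/3}\le\prod_l(\mathbb EF_l)^{1/3}$.

The variable $S$ is a sum of indicators. A keypoint $c$ lies in at most one $B(a)$ with $a\in I_i$, and in at most one $B(b)$ with $b\in I_j$. Hence $\xi_c$ affects at most two indicators of $c_{ij}$ and one of $Y$. Applying Finner's inequality to the exponentials of the indicators gives $\mathbb Ee^{S/3}\le e^{(e-1)\mathbb ES/3}$. By Markov's inequality,
$$\Pr(S\ge2\,\mathbb ES+9\log n)\le n^{-3}.$$
Therefore, with probability at least $1-1/n$, all edges satisfy
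$$s_{ij}(\hat h)\le304\,\theta+18(\log n)/\bar m .$$

Since $n\varepsilon^2\le n\varepsilon^{1+\theta}\le\theta^2$, we have $\varepsilon\log n\le\theta$. If $\bar m\ge1/(3\varepsilon)$, the last term is thus at most $54\,\theta$.

If $\bar m<1/(3\varepsilon)$, then (2) shows that no keypoint of $I_i$ lies in any open wedge. The component of each such keypoint is then a clique, and Step 3 gives $s_{ij}(\hat h)=0$. This proves (b). ∎

**Remark.** Long tracks restore a linear bound in expectation. Suppose that $|B(a)|\ge\rho n$ for all $a$, and use uniform distributions $p_a$. Then $\beta_{ij}\le3\varepsilon m_i/\rho$, and Lemma 2 holds with $\theta=0$. The argument above gives $\mathbb E\,s_{ij}(\hat h)\le30\,\varepsilon/\rho$.

## C. Proof of Theorem 1

The upper bound is deduced from Theorem 2 in §C.4. For the lower bound, we place a graph of average degree $2+\eta$ over an expander on the images, and match its vertices up to distance $O(\log n)$. The expander spreads the resulting open wedges over all triples (Lemma 4). Large girth forces every labeling to cut a fraction $\Omega(\eta)$ of the edges of this graph (Lemma 5).

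**Terminology:** Put $T=\varepsilon n\in[\log n,n]$ and
$$L=\Big\lceil\frac{100\log n}{\log T}\Big\rceil,\quad \eta=\frac1L,\quad R=2\lceil\log_2n\rceil,\quad r=\Big\lceil\frac{4\log n}{\eta}\Big\rceil,\quad K=60Ln^{18}.$$
Throughout, $n$ exceeds a sufficiently large absolute constant. In particular, $R\le3\log n$ and
$$\frac{\log T}{101\log n}\le\eta\le\frac1{100},\qquad e^{4\eta R}\le n^{12\eta}\le T^{0.12},\qquad r=O(\log^2n).\tag{5}$$
A *complete track* is a clique with one keypoint in every image and no other matches. It contains no open wedge and adds 1 to $n_\Delta$ for every cycle.

### C.1. A Random Graph over an Expander

For each prime $q\equiv1\pmod{20}$, [16] provides a connected 6-regular graph $H$ on $\nu=q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and all its eigenvalues other than 6 lie in $[-2\sqrt5,2\sqrt5]$. By the prime number theorem in arithmetic progressions, we may choose $n/2\le\nu\le n$. Then $q^3\ge n$, so the girth $g$ satisfies $2^{-g}\le n^{-1/4}$. We identify the vertices of $H$ with $\nu$ of the images.

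Let $\pi_t(u,v)$ be the probability that a uniform non-backtracking walk of length $t$ from $u$ ends at $v$. This matrix is symmetric, and $\pi_0$ is the identity. For $t\ge1$, the non-backtracking walks are counted by the matrix
$$5^{t/2}\big(U_t-U_{t-2}/5\big)\big(A/(2\sqrt5)\big),$$
where $A$ is the adjacency matrix, $U_t$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$; see [17]. There are $6\cdot5^{t-1}$ such walks from each vertex, and $|U_t|\le t+1$ on $[-1,1]$. Hence
$$\pi_t(u,v)\le\frac1\nu+(t+1)5^{-t/2}\le\psi(t):=\frac2n+4\cdot2^{-t}.\tag{6}$$

We define a random graph $\Gamma$ with $K$ vertices over each vertex $u$ of $H$. Each of them receives a set of *ports*, which are edges of $H$ at $u$:

- $(1-\eta)K$ vertices receive two ports, with all 15 pairs used equally often.
- $\eta K$ vertices receive three ports, with all 20 triples used equally often.

A given port belongs to $\kappa=(2+\eta)K/6$ vertices over $u$. Two given ports both belong to $\kappa_2=(1+2\eta)K/15$ vertices over $u$. Note that
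$$\frac{5\kappa_2}{\kappa}=\frac{2+4\eta}{2+\eta}\le e^{2\eta}.\tag{7}$$

Independently for each edge $uv$ of $H$, join the $\kappa$ vertices over $u$ with port $uv$ to the $\kappa$ such vertices over $v$ by a uniformly random bijection. The graph $\Gamma$ has $\nu K$ vertices, $(1+\eta/2)\nu K$ edges and maximum degree 3. Its paths project to non-backtracking walks in $H$. Any $t\le n$ specified edges are all present with probability at most
$$(\kappa-t)^{-t}\le2\kappa^{-t}.\tag{8}$$

**Lemma 3.** *Fix vertices $z,v_1,\dots,v_s$ of $H$, with $s\le3$, and integers $t_1,\dots,t_s\ge0$ with sum at most $2R$. Consider the $s$-tuples of paths in $\Gamma$ that start at a common vertex over $z$, are otherwise disjoint, have lengths $t_1,\dots,t_s$ and end over $v_1,\dots,v_s$. Their expected number is at most*
$$2K\prod_{l=1}^s6\,e^{2\eta t_l}\,\pi_{t_l}(z,v_l).$$

*Proof.* There are $K$ choices for the common vertex. A path of length $t\ge1$ that ends over $v$ has $6\cdot5^{t-1}\pi_t(z,v)$ possible projections. Given the projection, there are at most $\kappa_2$ choices for each interior vertex and $\kappa$ choices for the endpoint. Multiplying by (8) and using (7) gives the bound. A path of length 0 contributes the factor $\pi_0(z,v)$. ∎

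### C.2. Upper Bound for the Number of Open Wedges

We *discard* a vertex of $\Gamma$ if another vertex over the same image lies within distance $2R$ of it, or if it lies on a cycle of length at most $2r$. The remaining vertices are keypoints of the images over which they lie. Two keypoints are matched if their distance is at most $R$. All distances refer to the full graph $\Gamma$. By the first discarding rule, these matches form partial permutations.

**Lemma 4.** *The expected fraction of discarded vertices is at most $n^{-1/10}$. Moreover, $\mathbb E N_{ijk}\le C_1KT^{0.12}/n$ for all cycles $ijk$, where $C_1$ is an absolute constant.*

*Proof.* A path between two distinct vertices over the same image has length at least $g$. By Lemma 3 with $s=1$, (5) and (6), the first rule discards an expected fraction of at most
$$\sum_{g\le t\le2R}12\,e^{2\eta t}\psi(t)\le144\,R\,n^{0.12-0.25}.$$

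By (7) and (8), the expected number of vertices on cycles of length $t\le2r$ is at most
$$\nu\cdot6\cdot5^{t-1}\kappa_2^t\cdot2\kappa^{-t}\le3\nu e^{2\eta t}.$$
Since $e^{4\eta r}\le2n^{16}$, the second rule discards an expected fraction of at most $12rn^{16}/K\le1/n$. The first claim follows.

For the second claim, we may assume that $i,j,k$ are vertices of $H$. Consider an open wedge $a\in I_i$, $b\in I_j$, $c\in I_k$ in which $a$ and $b$ are unmatched. In a breadth-first search tree of $\Gamma$ rooted at $c$, the paths to $a$ and $b$ share an initial segment of some length $t\ge0$. They then continue disjointly for $x$ and $y$ steps, where
$$t+x\le R,\qquad t+y\le R,\qquad x+y>R.\tag{9}$$
In particular, $x,y\ge1$ and $t+x+y\le2R$.

Apply Lemma 3 at the branching vertex and sum over its image $z$. Since $\sum_z\pi_t(z,k)=1$, the expected number of these wedges is at most
$$432\,Ke^{4\eta R}\sum_{(t,x,y)}\psi(x)\psi(y),$$
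where the sum runs over the solutions of (9).

At the cost of a factor of 2, assume $x\le y$. Then $y>R/2\ge\log_2n$, so $\psi(y)\le6/n$. For a given $x$, there are at most $x$ values of $y$, because $R-x<y\le R$. There are also at most $x$ values of $t$, because $t\le R-y<x$. Consequently,
$$\sum_{(t,x,y)}\psi(x)\psi(y)\le\frac{12}n\sum_{x=1}^Rx^2\psi(x)\le\frac{12}n\Big(\frac{2R^3}n+24\Big)\le\frac{300}n.$$
Summing over the three positions of the unmatched pair and using (5) completes the proof. ∎

### C.3. Lower Bound for the Corruption Levels

Take the disjoint union of $n^3$ independent copies of this construction, over the same images, and put $K'=n^3K$. In each copy, $N_{ijk}\in[0,3K]$. By Hoeffding's inequality, the total count for a given cycle exceeds its mean by more than $K'/n$ with probability at most $e^{-2n/9}$. By Markov's inequality, the discarded fraction exceeds $\eta/24$ with probability at most $24n^{-1/10}/\eta=o(1)$.

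We may therefore fix an outcome in which at most $\eta\nu K'/24$ vertices are discarded and
$$N_{ijk}\le(C_1+1)K'T^{0.12}/n\quad\text{for all }ijk.\tag{10}$$
Finally, add $K'$ complete tracks. Each image now has at most $2K'\le n^{22}$ keypoints.

**Lemma 5.** *For these data and every labeling $h$, the average of $s_{ij}(h)$ over the edges of $H$ is at least $\eta/96$.*

*Proof.* Let $\Gamma'$ be the subgraph of the union of the copies of $\Gamma$ induced by the remaining vertices. Its girth is at least $2r+1$, and all its edges are matches. Since degrees are at most 3, its number of edges is at least
$$(1+\eta/2)\nu K'-3\eta\nu K'/24=(1+3\eta/8)\nu K'.$$

By the Moore bound for irregular graphs [18], a graph with average degree $\bar d\ge2$ and girth at least $2r+1$ has at least $(\bar d-1)^r$ vertices. Here $(1+\eta/2)^r\ge e^{\eta r/3}>n$. Thus every set $Q$ of at most $n$ vertices spans at most $(1+\eta/4)|Q|$ edges of $\Gamma'$.

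Each label is carried by at most $n$ keypoints. Summing over labels, at most $(1+\eta/4)\nu K'$ edges of $\Gamma'$ are uncut, so at least $\eta\nu K'/8$ are cut. They lie over the $3\nu$ edges of $H$. The average of $c_{ij}$ over these edges is therefore at least $\eta K'/24$. The lemma follows from (3) and $m_i+m_j\le4K'$. ∎

### C.4. Conclusion of Theorem 1

For the data above, $n_\Delta\ge K'$ on every cycle. By (2) and (10),
$$d_{ijk}\le\frac{(C_1+1)\,T^{0.12}}{3n}\le\frac Tn=\varepsilon,$$
since $T\ge\log n$ is large. Lemma 5 and (5) give
$$\Phi(n,\varepsilon)\ge\frac\eta{96}\ge10^{-4}\,\frac{\log T}{\log n}.$$

For the upper bound, put $\theta=8\log T/\log n$. If $\theta>1/4$, the claimed bound exceeds 1 and holds trivially. Otherwise $T\le n^{1/32}$, so $\varepsilon\le n^{-1/2}$ and $\varepsilon^\theta\le T^{-4}$. Hence
$$n\varepsilon^{1+\theta}\le T^{-3}\le(\log n)^{-2}\le\theta^2 .$$
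Theorem 2(b) yields $\Phi(n,\varepsilon)\le360\,\theta\le3000\log T/\log n$. ∎

## D. Proof of Theorem 3

We again match the vertices of a graph up to a fixed distance. Here long paths are made rare by deleting edges, as in [14]. The symbols $R,H,\nu,\Gamma,K$ are defined anew.

**Construction.** Let $R=\lfloor(\log_Dn-1)/2\rfloor$. By [19], there is a connected $D$-regular graph $H$ of girth at least $2R+1$ on $\nu\le D^{2R+1}\le n$ vertices. We identify its vertices with images.

Let $\Gamma_0$ be a finite cover of $H$ with girth greater than $n$. Such a cover exists because the fundamental group of $H$ is free, hence residually finite. Indeed, some normal subgroup of finite index avoids the finitely many conjugacy classes of nontrivial closed walks of length at most $n$.

For each coloring of the edges of $\Gamma_0$ by $D$ colors, take a copy of $\Gamma_0$ with the edges of color 1 deleted. Let $\Gamma$ be the disjoint union of these copies, and let $K$ be the number of its vertices over each vertex of $H$. Note that $D$ divides $K$. Use the vertices of $\Gamma$ as keypoints, and match those at distance at most $R$. Distinct vertices over the same image are at distance greater than $2R$, so the matches form partial permutations. Add $K/D$ complete tracks.

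**Cycle inconsistencies.** Two vertices of $H$ are joined by at most one non-backtracking walk of length at most $R$. If its length is $t$, then $\Gamma$ gives exactly $K(1-1/D)^t$ matches between the two images.

Every open wedge contains a match whose keypoints are at distance greater than $R/2$. Each match lies in at most two open wedges on a given triple of images. Thus $N_{ijk}\le6Ke^{-R/(2D)}$. Since $n_\Delta\ge K/D$, (2) gives, for large $n$,
$$d_{ijk}\le2De^{-R/(2D)}\le n^{-1/(5D\log D)}.$$

**Corruption levels.** Fix a labeling $h$. For an edge $ij$ of $H$, let $u_{ij}$ count the uncut edges of $\Gamma$ over $ij$. The vertices of $\Gamma$ with a given label number at most $n$, so they span a forest. Hence $\sum_{ij}u_{ij}\le\nu K$. Since $H$ has $D\nu/2$ edges, the average of $u_{ij}$ is at most $2K/D$.

A good label for $ij$ belongs to an uncut edge of $\Gamma$, to one of the $K/D$ matches of the complete tracks, or to one of the $2K/D$ keypoints left unmatched by $X_{ij}$. As $|U_{ij}|\ge K$,
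$$s_{ij}(h)\ge1-\frac{u_{ij}+3K/D}{K}.$$
The average of $s_{ij}(h)$ over the edges of $H$ is therefore at least $1-5/D$, which proves the first claim. The second follows from the monotonicity of $\Phi$ in $\varepsilon$, since $D$ is arbitrary. ∎
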